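\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[semicolon,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*{\QEDA}{\hfill\ensuremath{\triangle}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{hist}{Historical Remark}

\title{On the limits of the duality between functional observability\\
and output controllability over a fixed horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Observing the full state of a linear system in $h$ steps takes exactly as many sensors as controlling its transpose takes drivers, and this number has a closed form when the input and output matrices can be chosen freely. We show how both facts fail when only $r$ linear functions of the $n$ states are of interest. For every fixed $h\geq 2$, deciding whether a given number of unconstrained sensors suffices for functional observability in $h$ steps is NP-complete, and the minimum is NP-hard to estimate within any additive constant. This holds for diagonal systems with distinct eigenvalues, whose duals always need exactly $\lceil r/h\rceil$ drivers. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time construction can therefore reduce the sensor problem to the driver problem. We also obtain the exact sensor count of generic systems. It equals $r$ when $n\geq(h-1)r^2$, so the largest possible duality gap is then the typical one. Finally, for fixed $h$, a randomized polynomial-time algorithm finds a design within any fixed factor $1+\varepsilon$ of the minimum.

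\smallskip\noindent
\textit{Key words:} functional observability; output controllability; duality; minimal bases; computational complexity.
\end{abstract}

\section{Introduction}

A linear system with state $\bm x\in\R^n$ is functionally observable when its measurements determine a prescribed target $\bm z=F\bm x\in\R^r$ \citep{Fernando2010}. It is output controllable when its inputs can bring that target to any value \citep{Bertram1960}. Both notions are meant for systems that are too large to be observed or controlled in full, and both raise the question of how few sensors or drivers are enough.

For the full state, the answer is known. If the output matrix can be chosen freely, the Popov-Belevitch-Hautus (PBH) test shows that the least number of sensors is the largest geometric multiplicity $\mu(A)$ of an eigenvalue of the system matrix \citep{Yuan2013,Zhou2016}. If the state must be recovered in $h$ steps, the number becomes
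\begin{equation}
\label{eq.fullstate}
    \max\{\mu(A),\lceil n/h\rceil\}
\end{equation}
\citep[Proposition 1, transposed]{Index2026}. By Kalman's duality, the same expression counts drivers.

For a general target, \citet{Montanari2025a} studied generalized PBH tests for the two properties and the duality that relates them \citep[see also][]{Montanari2025b}. Functional observability implies output controllability of the transposed system, and the converse holds under an orthogonality condition. They point to sensor and driver placement as an application of the tests, and to duality as a means of carrying methods from one problem to the other. The tests have since been refined: \citet{Peruzzo2025} revisited the one for output controllability, and \citet{Fernando2026a} gave eigenspace criteria for both properties that hold for every Jordan structure. These results concern a \emph{given} input or output matrix. They leave open whether a better eigenvalue formula, or a better dual system than the transpose, could restore the full-state picture for \emph{design}.

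In this paper, we show that neither is possible at a fixed horizon, under standard complexity assumptions. Throughout, a sensor is an arbitrary row of the output matrix and a driver is an arbitrary column of the input matrix. We first express the least number of sensors as a packing problem for polynomial vectors and solve it for generic systems (Section~\ref{sec.sensors}). Our main result is that, for every fixed $h\geq2$, the problem is NP-complete and remains hard within any additive constant, even for $A=\diag(1,\ldots,n)$ (Section~\ref{sec.complexity}). For such matrices the PBH test for functional observability is valid, and the driver count has a closed form (Section~\ref{sec.drivers}). A randomized approximation scheme shows that the hardness does not extend to any fixed factor larger than one. Section~\ref{sec.duality} draws the consequences: the transposed system can underestimate the sensor count by a factor $h$ and by no more, and no efficiently computable dual can remove the error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

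\section{Preliminaries}

For an integer $h\geq1$, we write
\[
\mathcal O_h(C,A)=[C^\transp\;(CA)^\transp\;\ldots\;(CA^{h-1})^\transp]^\transp,
\qquad
\mathcal C_h(A,B)=[B\;\;AB\;\ldots\;A^{h-1}B],
\]
and we always set $\tau=h-1$. The space of real polynomials in $s$ of degree less than $d$ is $\mathcal P_d$. The degree of a polynomial vector or matrix is the largest degree of its entries. For a polynomial matrix $P(s)=\sum_jP_js^j$ and a constant matrix $X$ with $n$ columns, let
\[
    P\circ X=\sum_jP_jXA^j .
\]
This operation satisfies $(PQ)\circ X=P\circ(Q\circ X)$. A statement holds \emph{generically} if it holds outside a proper algebraic subset. In statements about complexity, the data are rational and written in binary, and BPP is the class of problems decidable in randomized polynomial time with bounded error.

A \emph{minimal basis} of a subspace of $\R(s)^r$ is a polynomial basis with the least sum of degrees. Two polynomial matrices $N$ and $D$, of sizes $k\times r$ and $r\times(r-k)$ with $0<k<r$, are \emph{dual minimal bases} if $ND=0$ and both the rows of $N$ and the columns of $D$ are minimal bases. We use the following results. Statements 1--3 are due to \citet{Forney1975} and statement 4 to \citet{DeTeran2016}.

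\begin{lem}
\label{lem.forney}
\leavevmode
\begin{enumerate}
\item[1)] Polynomial vectors form a minimal basis if and only if they are linearly independent at every $s\in\C$ and their leading coefficient vectors are linearly independent.
\item[2)] Every polynomial vector in a subspace is a combination of a minimal basis with polynomial coefficients. If vectors $\bm w_i$ have independent leading coefficient vectors, then $\deg\sum_i\eta_i\bm w_i=\max_i(\deg\eta_i+\deg\bm w_i)$ for all polynomials $\eta_i$.
\item[3)] For dual minimal bases, the row degrees of $N$ and the column degrees of $D$ have the same sum.
\item[4)] Any two nonempty lists of nonnegative integers with the same sum are the degrees of a pair of dual minimal bases.
\end{enumerate}
\end{lem}

\begin{defn}
\label{def.indep}
Let $\tau\geq1$. Nonzero rows $\bm w_1,\ldots,\bm w_k\in\R[s]^{1\times r}$ of degrees $e_1,\ldots,e_k$ are \emph{$\tau$-independent} if the linear map
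\begin{equation}
\label{eq.sylvester}
    \mathcal S:\mathcal P_\tau^{\,r}\to\mathcal P_{e_1+\tau}\times\cdots\times\mathcal P_{e_k+\tau},
    \qquad \bm v\mapsto(\bm w_1\bm v,\ldots,\bm w_k\bm v),
\end{equation}
is surjective.
\end{defn}

For $\tau=1$, this says that all coefficient vectors of all the $\bm w_i$, taken together, are linearly independent. Subfamilies of a $\tau$-independent family, including the empty one, are $\tau$-independent. Comparing dimensions in Eq.~\eqref{eq.sylvester} gives
\begin{equation}
\label{eq.budget}
    \sum_{i=1}^k(e_i+\tau)\leq\tau r .
\end{equation}
The next lemma localizes this inequality.

\begin{lem}
\label{lem.local}
Let $\bm w_1,\ldots,\bm w_k$ be $\tau$-independent and let $\mathcal I\subseteq\{1,\ldots,r\}$. For each $i$, let $\Omega_i\subset\C$ be a set of at most $e_i+\tau$ points such that $\bm w_i(\beta)$ is supported on $\mathcal I$ for all $\beta\in\Omega_i$. Then $\sum_i|\Omega_i|\leq\tau|\mathcal I|$.
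\end{lem}

\begin{proof}
The map $\mathcal S$ remains surjective over $\C$. By Lagrange interpolation, the numbers $\bm w_i(\beta)\bm v(\beta)$, for $i\leq k$ and $\beta\in\Omega_i$, can thus be assigned arbitrarily. They depend only on the entries of $\bm v$ indexed by $\mathcal I$, which range over a space of dimension $\tau|\mathcal I|$.
\end{proof}

\begin{lem}
\label{lem.dual}
Let $N$ and $D$ be dual minimal bases. The rows of $N$ are $\tau$-independent if and only if $\deg D\leq\tau$.
\end{lem}

\begin{proof}
Let $\delta_1,\ldots,\delta_{r-k}$ be the column degrees of $D$. By statement 2 of Lemma~\ref{lem.forney}, $\dim\ker\mathcal S=\sum_l\max\{\tau-\delta_l,0\}$. Statement 3 then gives
\[
    \rank\mathcal S\leq\tau r-\sum_l(\tau-\delta_l)=\sum_i(e_i+\tau),
\]
with equality exactly when $\delta_l\leq\tau$ for all $l$.
\end{proof}

\section{Sensor count for functional observability}
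\label{sec.sensors}

We study the system
\begin{equation}
\label{eq.system}
    \dot{\bm x}=A\bm x+B\bm u,\qquad \bm y=C\bm x,\qquad \bm z=F\bm x,
\end{equation}
where $A\in\R^{n\times n}$ and $F\in\R^{r\times n}$ are given, $\rank F=r\geq1$, and $B\in\R^{n\times p}$ and $C\in\R^{q\times n}$ are to be designed.

\begin{defn}
The triple $(C,A;F)$ is \emph{functionally observable in $h$ steps} if $\row(F)\subseteq\row(\mathcal O_h(C,A))$. The \emph{sensor count} $q_h(A,F)$ is the least number of rows of a matrix $C$ with this property.
\end{defn}

For $h\geq n$ this is the usual notion of functional observability. In general it means that $\bm z$ is a linear function of $\bm y$, $\bm u$, and their derivatives of order less than $h$. For the discrete-time analog of Eq.~\eqref{eq.system}, it means that $h$ consecutive samples determine $\bm z(0)$. Clearly $q_1=r$, so the first nontrivial horizon is $h=2$.

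A \emph{relation} of the pair $(A,F)$ is a nonzero row $\bm w\in\R[s]^{1\times r}$ such that $\bm w\circ F=0$. In other words, it is a differential equation $\bm w(\mathrm d/\mathrm dt)\bm z=0$ obeyed by all unforced target trajectories. The relations of degree at most $e$, together with zero, form the left null space of $\mathcal O_{e+1}(F,A)$.

The following theorem says that each member of a $\tau$-independent family of relations saves one sensor, and that there are no other savings. It also describes the horizon in terms of the observability Gramian $W_o(t_1)=\int_0^{t_1}e^{A^\transp t}C^\transp Ce^{At}\,\mathrm dt$.

\begin{thm}[\textbf{Sensor count}]
\label{thm.count}
Let $h\geq2$ and $1\leq q\leq r$. The following statements are equivalent:
\begin{enumerate}
\item[1)] $q_h(A,F)\leq q$;
\item[2)] there are $C\in\R^{q\times n}$ and $\gamma>0$ such that $W_o(t_1)\succeq\gamma\,t_1^{2h-1}F^\transp F$ for all small $t_1>0$;
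\item[3)] the pair $(A,F)$ has a $\tau$-independent family of $r-q$ relations.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 holds if and only if $F=P\circ C$ for some $C\in\R^{q\times n}$ and some $r\times q$ polynomial matrix $P$ with $\deg P\leq\tau$.

\textit{(1)$\Rightarrow$(3).} Let $\rho$ be the rank of $P$ over $\R(s)$, so that $1\leq\rho\leq q$. If $\rho=r$, there is nothing to prove. Otherwise, let $N$ and $D$ be minimal bases of the left null space and of the column space of $P$. The $r-\rho$ rows of $N$ are relations, because $N\circ F=(NP)\circ C=0$. By statement 2 of Lemma~\ref{lem.forney}, the columns of $P$ are combinations of those columns of $D$ that have degree at most $\tau$. Since $P$ and $D$ have the same rank, every column of $D$ has degree at most $\tau$. Lemma~\ref{lem.dual} shows that the rows of $N$ are $\tau$-independent, and there are at least $r-q$ of them.

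\textit{(3)$\Rightarrow$(1).} If $q=r$, take $C=F$. Otherwise, let $N$ have the given relations $\bm w_i$ as rows. Since $\mathcal S$ is surjective, there is a polynomial matrix $R$ with $NR=I$, so $N$ has full row rank at every $s\in\C$. For each $i$ there is also a $\bm v\in\mathcal P_\tau^{\,r}$ with $\bm w_i\bm v=s^{e_i+\tau-1}$ and $\bm w_j\bm v=0$ for $j\neq i$. Comparing the coefficients of $s^{e_j+\tau-1}$ shows that the leading coefficient vectors of the $\bm w_j$ are independent. Hence $N$ is a minimal basis.

By Lemma~\ref{lem.dual}, a minimal basis $D$ of the right null space of $N$ has $q$ columns and degree at most $\tau$. Since $N(I-RN)=0$, we have $I-RN=DG$ for a polynomial matrix $G$. Therefore
\[
    F=D\circ(G\circ F)+R\circ(N\circ F)=D\circ(G\circ F),
\]
and $C=G\circ F$ is the required output matrix.

\textit{(2)$\Rightarrow$(1).} If $\mathcal O_h(C,A)\bm x=0$, then $Ce^{At}\bm x=O(t^h)$ and $\bm x^\transp W_o(t_1)\bm x=O(t_1^{2h+1})$. Letting $t_1\to0$ in statement 2 gives $F\bm x=0$.

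\textit{(1)$\Rightarrow$(2).} Let $t_1\leq1$. All norms on $\mathcal P_n$ are equivalent. After rescaling time, it follows that the Taylor polynomial of $Ce^{At}\bm x$ of degree $n-1$ has squared $L^2(0,t_1)$ norm at least
\[
    \gamma_1\sum_{j<n}t_1^{2j+1}\|CA^j\bm x\|^2,
\]
where $\gamma_1>0$ depends only on $n$. By the Cayley-Hamilton theorem, the remainder has squared norm $O(t_1^{2n+1}\|\mathcal O_n(C,A)\bm x\|^2)$, which is negligible in comparison, uniformly in $\bm x$. Keeping the terms with $j<h$ and using $\row(F)\subseteq\row(\mathcal O_{\min\{h,n\}}(C,A))$ gives statement 2.
\end{proof}

For generic systems, the packing problem in statement 3 can be solved exactly.

\begin{thm}[\textbf{Generic sensor count}]
\label{thm.generic}
Let $h\geq2$. Every pair $(A,F)$ satisfies
\begin{equation}
\label{eq.lower}
    q_h(A,F)\geq\frac{\rank\mathcal O_j(F,A)}{j+h-1},\qquad j=1,2,\ldots.
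\end{equation}
Moreover, with $\nu=\lfloor n/r\rfloor$, a generic pair $(A,F)\in\R^{n\times n}\times\R^{r\times n}$ satisfies
\begin{equation}
\label{eq.generic}
    q_h(A,F)=\max\left\{\left\lceil\frac{\nu r}{\nu+h-1}\right\rceil,\left\lceil\frac{n}{\nu+h}\right\rceil\right\}.
\end{equation}
\end{thm}

\begin{proof}
If $\row(F)\subseteq\row(\mathcal O_h(C,A))$, then $\row(\mathcal O_j(F,A))\subseteq\row(\mathcal O_{j+h-1}(C,A))$. This proves inequality \eqref{eq.lower}.

Let $q^*$ be the right-hand side of Eq.~\eqref{eq.generic}, and note that $1\leq q^*\leq r$. Let $\mathcal U$ be the set of pairs with $\rank\mathcal O_\nu(F,A)=\nu r$ and $\rank\mathcal O_{\nu+1}(F,A)=n$. Its complement is algebraic, and $q_h\geq q^*$ on $\mathcal U$ by inequality \eqref{eq.lower}. We construct one pair in $\mathcal U$ with $k=r-q^*$ relations that are $\tau$-independent, and then perturb it.

Choose $e_1\leq\cdots\leq e_r$ in $\{\nu,\nu+1\}$ with sum $n$. Either the first $k$ of them equal $\nu$ or the last $q^*$ equal $\nu+1$. Thus $e_1+\cdots+e_k$ equals $(r-q^*)\nu$ or $n-q^*(\nu+1)$, and both numbers are at most $\tau q^*$ by the definition of $q^*$. If $k>0$, statement 4 of Lemma~\ref{lem.forney} provides dual minimal bases $N$ and $D$ such that $N$ has row degrees $e_1,\ldots,e_k$ and $\deg D\leq\tau$. The rows of $N$ are $\tau$-independent by Lemma~\ref{lem.dual}. If $k=0$, let $N$ be empty.

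Complete $N$ to an $r\times r$ matrix $M$ with row degrees $e_1,\ldots,e_r$ and independent leading coefficient vectors. The quotient $\R[s]^{1\times r}/\R[s]^{1\times r}M$ has dimension $\deg\det M=n$. Identify it with $\R^{1\times n}$, let right multiplication by $A$ represent multiplication by $s$, and let the rows of $F$ be the classes of the unit rows. The relations of $(A,F)$ are then the nonzero polynomial combinations of the rows of $M$. By the degree formula in Lemma~\ref{lem.forney}, none has degree less than $\nu$, and those of degree $\nu$ span a space of dimension $|\{i:e_i=\nu\}|=(\nu+1)r-n$. Hence this pair lies in $\mathcal U$.

On $\mathcal U$, each matrix $\mathcal O_{e_i+1}(F,A)$ has full column rank. The orthogonal projector onto its left null space is therefore a rational function of $(A,F)$ without poles in $\mathcal U$. Applying it to the coefficients of the $i$th row of $N$ gives a row $\bm w_i(A,F)$ of degree at most $e_i$ with $\bm w_i\circ F=0$. Form the map \eqref{eq.sylvester} with these rows and the fixed numbers $e_i$. It is surjective at the pair just constructed, so one of its maximal minors is a nonzero rational function. It is thus surjective generically, which also forces $\deg\bm w_i=e_i$. Theorem~\ref{thm.count} gives $q_h\leq q^*$.
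\end{proof}

For $r=n$, Eq.~\eqref{eq.generic} reduces to $\lceil n/h\rceil$, in agreement with Eq.~\eqref{eq.fullstate}.

\begin{hist}
The map \eqref{eq.sylvester} is a generalized Sylvester matrix, and the link between its rank and the degrees of a dual basis, used in Lemma~\ref{lem.dual}, is classical \citep{Bitmead1978}. The exponent $2h-1$ in statement 2 of Theorem~\ref{thm.count} is the one found by \citet{Seidman1988} for fast control of the full state. The sensor count should not be confused with the minimum order of a functional observer \citep{Fernando2010,Fernando2026b}. There, $C$ is given and the observer is minimized. Here, $C$ itself is the unknown.
\end{hist}

\begin{exmp}
\label{examp.small}
Let $A=\diag(1,2,3,4)$ and
\[
    F=\begin{bmatrix}1&1&1&1\\1&2&3&4\end{bmatrix},
    \qquad
    F'=\begin{bmatrix}1&1&1&1\\1&4&9&16\end{bmatrix}.
\]
The sensor $C=[1\;1\;1\;1]$ makes $(C,A)$ observable, so it passes the PBH test for both targets. The pair $(A,F)$ has the relation $[s\;\;{-1}]$, whose two coefficient vectors are independent, and hence $q_2(A,F)=1$. In contrast, $\rank\mathcal O_2(F',A)=4$, and inequality \eqref{eq.lower} gives $q_2(A,F')=2$. The relation $[s^2\;\;{-1}]$ of $(A,F')$ is $2$-independent but not $1$-independent, so one sensor suffices for $F'$ from $h=3$ on. \QEDA
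\end{exmp}

\section{Complexity of the sensor count}
\label{sec.complexity}

Inequality \eqref{eq.budget} favors relations of low degree. However, such relations may crowd into a few coordinates at certain values of $s$, and then Lemma~\ref{lem.local} favors relations of high degree. We use this tension to encode a combinatorial problem in the choice of degrees.

\begin{thm}[\textbf{Hardness}]
\label{thm.hard}
Fix $h\geq2$.
\begin{enumerate}
\item[1)] Given $(A,F)$ and an integer $q$, deciding whether $q_h(A,F)\leq q$ is NP-complete.
\item[2)] For every fixed integer $L\geq1$, it is NP-hard to distinguish $q_h(A,F)\leq q$ from $q_h(A,F)\geq q+L$, even when $A=\diag(1,\ldots,n)$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Membership in NP.} We may assume $1\leq q<r$. Suppose that there is a $\tau$-independent family of $r-q$ relations, with degrees $e_i$. By inequality \eqref{eq.budget}, $e_i\leq\tau r$. The left null spaces of the matrices $\mathcal O_{e_i+1}(F,A)$ have rational bases of polynomial size. In the coordinates given by these bases, some maximal minor of $\mathcal S$ is a nonzero polynomial of degree at most $\tau r$. It is therefore nonzero at a point with coordinates in $\{0,\ldots,\tau r\}$. The corresponding relations form a certificate that can be checked in polynomial time. It remains to prove statement 2, whose case $L=1$ completes the proof of statement 1.

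\smallskip
\textit{The source problem.} In exact cover by 3-sets, one is given three-element subsets $S_1,\ldots,S_m$ of $\{1,\ldots,3k\}$ and asks whether $k$ of them are pairwise disjoint. This problem is NP-complete \citep{Garey1979}. Append to an instance a copy of itself on a disjoint ground set, with the sets listed in reverse order. The answer does not change, and in the new instance the sets $S_j$ and $S_{m+1-j}$ are copies of each other. We may thus assume that $k$ is even and that, if an exact cover exists, there is one whose index set $\mathcal J$ satisfies
\begin{equation}
\label{eq.sigma}
    \sum_{j\in\mathcal J}j=\sigma:=k(m+1)/2 .
\end{equation}
Let $\chi_{aj}=1$ if $a\in S_j$ and $\chi_{aj}=0$ otherwise. Define the nonnegative integers
\begin{align*}
    b_{aj}&=m-j+\chi_{aj}, & c_a&=km-\sigma+1 \qquad (1\leq a\leq3k),\\
    b_{0j}&=(3k+1)j-3, & c_0&=(3k+1)\sigma-3k .
\end{align*}
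Direct substitution gives three properties:
\begin{enumerate}
\item[(P1)] $\sum_{a=0}^{3k}b_{aj}=3km+j$ and $\sum_{a=0}^{3k}c_a=3k^2m+\sigma$;
\item[(P2)] for $a\geq1$, the number $b_{aj}$ is nonincreasing in $j$;
\item[(P3)] an exact cover satisfying Eq.~\eqref{eq.sigma} has $\sum_{j\in\mathcal J}b_{aj}=c_a$ for $a=0,\ldots,3k$.
\end{enumerate}

\smallskip
\textit{One level of the construction.} A level of scale $\Delta$, a positive integer, has disjoint blocks of coordinates $\mathcal I_0,\ldots,\mathcal I_{3k}$ with $|\mathcal I_a|=\Delta c_a$, followed by $2m$ \emph{marker} coordinates. Take the distinct positive nodes $\alpha_{at}=(3k+1)t+a$, for $t\geq1$. For each $a$, choose rows $\bm f_{ajt}$ supported on $\mathcal I_a$, for $1\leq j\leq m$ and $1\leq t\leq\Delta b_{aj}$, such that any $|\mathcal I_a|$ of them are independent. Vandermonde rows with nodes $1,2,\ldots$ will do. Set
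\[
    d_j=\Delta(3km+j)-1 .
\]
By (P1), there is a unique polynomial row $\bm\xi_j$ of degree at most $d_j$, indexed by the block coordinates, such that
\begin{equation}
\label{eq.interp}
    \bm\xi_j(\alpha_{at})=\bm f_{ajt},\qquad 0\leq a\leq3k,\quad 1\leq t\leq\Delta b_{aj}.
\end{equation}
With $\bm\epsilon_j$ the $j$th unit row of length $m$, the \emph{generators} of the level are
\begin{equation}
\label{eq.generators}
    \bm g_j(s)=\big[\;\bm\xi_j(s^\tau)\quad\bm\epsilon_j\quad s^{\tau d_j}\bm\epsilon_j\;\big],\qquad j=1,\ldots,m .
\end{equation}
The degree of $\bm g_j$ is exactly $\tau d_j$.

\smallskip
\textit{The system.} Place $L$ levels on disjoint sets of coordinates. Let $r_\ell$ be the number of coordinates in the first $\ell$ levels, with $r_0=0$, and give level $\ell$ the scale $\Delta_\ell=r_{\ell-1}+2m+1$. By (P1),
\begin{equation}
\label{eq.size}
    r_\ell=\Delta_\ell(3k^2m+\sigma+1)-1 .
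\end{equation}
Let $r=r_L$ and pad all generators with zeros to length $r$. Each has degree less than $\tau r$. Let $\mathcal M$ be the set of polynomial combinations of the $Lm$ generators.

Write the part of a polynomial row $\bm w$ on one level as $[\bm\xi\;\;\bm\eta\;\;\bm\zeta]$, partitioned as in Eq.~\eqref{eq.generators}. Then $\bm w\in\mathcal M$ if and only if, on every level,
\begin{equation}
\label{eq.membership}
    \bm\xi(s)=\sum_j\eta_j(s)\bm\xi_j(s^\tau),\qquad \zeta_j(s)=s^{\tau d_j}\eta_j(s)\quad(1\leq j\leq m).
\end{equation}
In that case $\eta_j$ is the coefficient of $\bm g_j$ in $\bm w$, and
\begin{equation}
\label{eq.degree}
    \eta_j\neq0\quad\Longrightarrow\quad\deg\bm w\geq\tau d_j .
\end{equation}
Conditions \eqref{eq.membership} consist of $r-Lm$ scalar equations $\bm w\bm\phi_l=0$, where each $\bm\phi_l$ is a polynomial column of degree less than $\tau r$. Let $H=2\tau r$ and $n=H(r-Lm)$. Set $A=\diag(1,\ldots,n)$, and let the $i$th column of $F$ be $\bm\phi_{\lceil i/H\rceil}(i)$.

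The $i$th entry of $\bm w\circ F$ is $\bm w(i)\bm\phi_{\lceil i/H\rceil}(i)$. Hence every nonzero element of $\mathcal M$ is a relation. Conversely, if $\bm w$ is a relation of degree at most $\tau r$, each polynomial $\bm w\bm\phi_l$ has $H$ roots and degree less than $H$, so $\bm w\in\mathcal M$. By implication \eqref{eq.degree} there is no constant relation, that is, $\rank F=r$.

For fixed $h$ and $L$, the numbers $r$ and $n$ are polynomial in $k$ and $m$, and $F$ is obtained in polynomial time by rational interpolation and evaluation. Set $q=r-Lk$.

\smallskip
\textit{An exact cover implies $q_h\leq q$.} Let $\mathcal J$ be an exact cover satisfying Eq.~\eqref{eq.sigma}. We show that the $Lk$ generators with $j\in\mathcal J$ are $\tau$-independent. Different levels have disjoint supports, so it suffices to treat one level.

By (P3), exactly $|\mathcal I_a|$ of the rows $\bm f_{ajt}$ in block $a$ have $j\in\mathcal J$. Over all $a$, these rows form a basis of the space indexed by the block coordinates. Given polynomials $\psi_j\in\mathcal P_{d_j+1}$ for $j\in\mathcal J$, there is thus a constant column $\bm v$ with $\bm f_{ajt}\bm v=\psi_j(\alpha_{at})$ for all these rows. By Eq.~\eqref{eq.interp}, the polynomials $\bm\xi_j\bm v$ and $\psi_j$ agree at $d_j+1$ points and are therefore equal.

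Now, an arbitrary element of $\mathcal P_{\tau d_j+\tau}$ can be written as $\sum_{i<\tau}s^i\psi_{ji}(s^\tau)$ with $\psi_{ji}\in\mathcal P_{d_j+1}$. Choose $\bm v_i$ as above for the polynomials $\psi_{ji}$, $j\in\mathcal J$. The column $\sum_{i<\tau}s^i\bm v_i$, extended by zero on the markers, is mapped by each $\bm g_j$ to the prescribed element. Thus $\mathcal S$ is surjective, and Theorem~\ref{thm.count} gives $q_h\leq q$.

\smallskip
\textit{No exact cover implies $q_h\geq q+L$.} Consider any $\tau$-independent family of relations. Its members have degree at most $\tau r$ by inequality \eqref{eq.budget}, so they lie in $\mathcal M$. Assign each member to the highest level on which it is nonzero.

Suppose that $k$ members $\bm w_1,\ldots,\bm w_k$, of degrees $e_1,\ldots,e_k$, are assigned to the same level $\ell$, and write $\Delta=\Delta_\ell$. Let $j_i$ be the largest index such that the generator $\bm g_{j_i}$ of this level has a nonzero coefficient in $\bm w_i$. By implication \eqref{eq.degree},
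\begin{equation}
\label{eq.room}
    e_i+\tau\geq\tau\Delta(3km+j_i).
\end{equation}
We apply Lemma~\ref{lem.local} in two ways.

First, let $\mathcal I$ be the coordinates of the first $\ell$ levels, and let $\Omega_i$ be any set of $\tau\Delta(3km+j_i)$ points. The lemma gives $\Delta(3k^2m+\sum_ij_i)\leq r_\ell$. By Eq.~\eqref{eq.size} and integrality,
\begin{equation}
\label{eq.sumj}
    \sum_ij_i\leq\sigma .
\end{equation}

Second, fix $a\geq1$. Let $\mathcal I$ consist of the block $\mathcal I_a$ of level $\ell$, the markers of level $\ell$, and all coordinates of lower levels. Then $|\mathcal I|=\Delta c_a+\Delta-1$. Let
\[
    \Omega_i=\{\beta\in\C:\beta^\tau=\alpha_{at}\text{ for some }1\leq t\leq\Delta b_{aj_i}\}.
\]
This set has $\tau\Delta b_{aj_i}$ elements, which is at most $e_i+\tau$ by (P1) and inequality \eqref{eq.room}. For $\beta\in\Omega_i$ and $j\leq j_i$, property (P2) and Eq.~\eqref{eq.interp} show that $\bm\xi_j(\beta^\tau)$ is supported on $\mathcal I_a$. Hence $\bm w_i(\beta)$ is supported on $\mathcal I$, whatever the coefficients of the generators in $\bm w_i$ may be. The lemma and integrality give $\sum_ib_{aj_i}\leq c_a$. Together with inequality \eqref{eq.sumj}, this yields
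\[
    \sum_i\chi_{aj_i}\leq1+\sum_ij_i-\sigma\leq1 .
\]
Since $a$ was arbitrary, the sets $S_{j_1},\ldots,S_{j_k}$ are pairwise disjoint and form an exact cover.

If there is no exact cover, each level therefore receives at most $k-1$ members. The family has at most $L(k-1)$ members, and Theorem~\ref{thm.count} gives $q_h\geq r-L(k-1)=q+L$.
\end{proof}

Replacing $A$ by $-A$ does not change $q_h$, so the theorem also holds for stable symmetric systems. The eigenvalues and eigenvectors of the hard instances are explicit. Thus, unless $\mathrm P=\mathrm{NP}$, Eq.~\eqref{eq.fullstate} has no extension to general targets that can be evaluated in polynomial time. In particular, no efficiently computable combination of PBH ranks at the eigenvalues gives $q_h$, even up to a bounded error.

The additive constant in Theorem~\ref{thm.hard} cannot be replaced by a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

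\begin{prop}[\textbf{Approximation}]
\label{prop.ptas}
Fix $h\geq2$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given $(A,F)$, returns a matrix $C$ such that $(C,A;F)$ is functionally observable in $h$ steps. With probability at least $1/2$, this matrix has at most $(1+\varepsilon)q_h(A,F)$ rows.
\end{prop}

\begin{proof}
Let $E=\lceil\tau h/\varepsilon\rceil$ and consider a $\tau$-independent family of $r-q_h$ relations. By inequality \eqref{eq.budget}, at most $\tau r/E\leq\varepsilon r/h$ of its members have degree larger than $E$. This is at most $\varepsilon q_h$, by inequality \eqref{eq.lower} with $j=1$. Discard those members.

The algorithm runs through all multisets of at most $r$ degrees from $\{1,\ldots,E\}$, of which there are at most $(r+1)^E$. For each multiset, it draws rows from the corresponding left null spaces, with independent uniform coordinates in $\{1,\ldots,2\tau r\}$ relative to rational bases, and tests whether $\mathcal S$ is surjective. For the multiset of the retained relations, some maximal minor of $\mathcal S$ is a nonzero polynomial of degree at most $\tau r$ in these coordinates. The test then succeeds with probability at least $1/2$ \citep{Schwartz1980}.

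Let $N$ be the largest family that passes the test. If it is empty, return $C=F$. Otherwise, compute a minimal basis $D$ of its right null space by successively choosing null vectors of least degree that are independent over $\R(s)$. This is linear algebra on vectors of degree at most $\tau$. Finally, solve the linear equation $D\circ C=F$, which has a solution by the proof of Theorem~\ref{thm.count}.
\end{proof}

\begin{hist}
Choosing the fewest \emph{state variables} to actuate or measure is NP-hard already for the full state \citep{Olshevsky2014}, and selection problems of this kind have also been studied for functional observability \citep{Zhang2023}. That hardness comes from restricting $B$ or $C$ to a prescribed list of columns or rows, and it affects drivers and sensors alike. Theorem~\ref{thm.hard} places no restriction on $C$. Its hardness disappears for the full state by Eq.~\eqref{eq.fullstate} and, as we show next, it has no counterpart for drivers.
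\end{hist}

\section{Driver count for output controllability}
\label{sec.drivers}

\begin{defn}
The triple $(A,B;F)$ is \emph{output controllable in $h$ steps} if $\rank(F\mathcal C_h(A,B))=r$. The \emph{driver count} $p_h(A,F)$ is the least number of columns of a matrix $B$ with this property.
\end{defn}

We need only two elementary facts about this number.

\begin{prop}[\textbf{Driver count}]
\label{prop.drivers}
\leavevmode
\begin{enumerate}
\item[1)] Given $A$, $F$, and $h$, the number $p_h(A,F)$ can be computed in randomized polynomial time with exponentially small probability of error.
\item[2)] If $A$ has $n$ distinct eigenvalues, then $p_h(A,F)=\lceil r/h\rceil$ for every $F$ of rank $r$.
\end{enumerate}
\end{prop}

\begin{proof}
\textit{Statement 1.} We may replace $h$ by $\min\{h,n\}$, and the choice $B=F^\transp$ shows that $p_h\leq r$. The $r\times r$ minors of $F\mathcal C_h(A,B)$ are polynomials of degree at most $r$ in $B$. If $p\geq p_h$, one of them is nonzero, and it is nonzero with probability at least $1/2$ at a random $B$ with entries in $\{1,\ldots,2r\}$ \citep{Schwartz1980}. If $p<p_h$, the rank is always less than $r$. It suffices to repeat this test for each $p\leq r$.

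\textit{Statement 2.} Counting columns gives $p_h\geq\lceil r/h\rceil$. Write $A=U\diag(\lambda_1,\ldots,\lambda_n)U^{-1}$ over $\C$, and let $V=(\lambda_i^{\,j-1})$ be the $n\times r$ Vandermonde matrix. For a column $\bm b$ and $\bm\beta=U^{-1}\bm b$, the Cauchy-Binet formula gives
\[
    \det\big(F\mathcal C_r(A,\bm b)\big)=\sum_{|\mathcal I|=r}\det\big((FU)_{:,\mathcal I}\big)\det\big(V_{\mathcal I,:}\big)\prod_{i\in\mathcal I}\beta_i .
\]
All maximal minors of $V$ are nonzero, and so is at least one of $FU$. The polynomial is therefore nonzero at some real $\bm b$. With $p=\lceil r/h\rceil$ and $B=[\bm b\;\;A^h\bm b\;\ldots\;A^{(p-1)h}\bm b]$, the matrix $\mathcal C_h(A,B)$ contains all columns of $\mathcal C_r(A,\bm b)$.
\end{proof}

\section{Duality}
\label{sec.duality}

We now compare the sensor count of a system with the driver count of its transpose. The weak duality of \citet{Montanari2025a,Montanari2025b} holds at each horizon, for the same reason as in their work.

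\begin{prop}[\textbf{Weak duality}]
\label{prop.weak}
Every pair $(A,F)$ and every $h\geq1$ satisfy
\begin{equation}
\label{eq.weak}
    \lceil r/h\rceil\leq p_h(A^\transp,F)\leq q_h(A,F)\leq r .
\end{equation}
In particular, $q_h(A,F)\leq h\,p_h(A^\transp,F)$.
\end{prop}

\begin{proof}
If $F=K\mathcal O_h(C,A)$, then $F\mathcal C_h(A^\transp,C^\transp)K^\transp=FF^\transp$ is invertible. This proves the middle inequality. The outer ones follow from counting columns and from the choice $C=F$.
\end{proof}

For a target of low dimension, the two counts typically lie at opposite ends of this range.

\begin{cor}[\textbf{Maximal duality gap}]
\label{cor.gap}
Let $h\geq2$ and $n\geq(h-1)r^2$. A generic pair $(A,F)$ satisfies
\[
    p_h(A^\transp,F)=\lceil r/h\rceil\qquad\text{and}\qquad q_h(A,F)=r .
\]
The factor $h$ in Proposition~\ref{prop.weak} is thus attained when $h$ divides $r$.
\end{cor}

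\begin{proof}
A generic $A$ has distinct eigenvalues, so the first equality follows from Proposition~\ref{prop.drivers}. Since $\nu\geq\tau r$, we have $\nu r/(\nu+\tau)=r-\tau r/(\nu+\tau)>r-1$. The second equality follows from Theorem~\ref{thm.generic}.
\end{proof}

In this regime, $h-1$ derivatives of the output do not save a single sensor, although the same horizon divides the number of drivers by about $h$. One might blame the transpose and look for another dual system, perhaps with a different target, a longer horizon, or more states. The next corollary excludes all efficient constructions of this kind.

\begin{cor}[\textbf{No efficient duality}]
\label{cor.nodual}
Fix integers $h\geq2$ and $c\geq0$. Consider polynomial-time algorithms that may construct rational pairs $(A',F')$ and horizons $h'$ and receive the exact driver counts $p_{h'}(A',F')$ at no cost. If such an algorithm estimates $q_h(A,F)$ within an additive error $c$ for all rational pairs with $A=\diag(1,\ldots,n)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
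\end{cor}

\begin{proof}
By Proposition~\ref{prop.drivers}, all the requested driver counts can be computed in randomized polynomial time with total error probability less than $1/3$. The resulting estimate distinguishes the two cases in statement 2 of Theorem~\ref{thm.hard} for $L=2c+1$.
\end{proof}

\begin{hist}
The examples of \citet{Montanari2025a,Montanari2025b} show that, for a given $C$, the transposed system can be output controllable while the original system is not functionally observable. \citet{Montanari2025b} measure this defect by a difference of subspace dimensions, again for a given $C$. Corollary~\ref{cor.gap} shows that a gap persists at a fixed horizon after $B$ and $C$ are optimized separately. Corollary~\ref{cor.nodual} shows that it is not an artifact of choosing the transpose as the dual.
\end{hist}

\section{Conclusion}

Sensor and driver design coincide for the full state, but they are problems of different kinds for a general target and a fixed horizon. If some input matrix of a given size controls the target, then almost every matrix of that size does. An economical output matrix must instead be fitted to the differential equations that the target obeys, and choosing the degrees of those equations is NP-hard. The difficulty is present for two steps and distinct real eigenvalues, so it is unrelated to the Jordan structure that limits the generalized PBH tests.

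Our results concern unconstrained input and output matrices and a prescribed horizon. They make no hardness claim for $h\geq n$, where a single sensor observes each of the instances in Theorem~\ref{thm.hard}. For fixed $h$, a constant additive error is NP-hard to achieve, whereas an error of $\varepsilon r$ is achievable in randomized polynomial time for every fixed $\varepsilon>0$. The smallest achievable error between these two bounds remains to be determined.

\end{document}
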